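# Prompt Entropy as the Limit on I.I.D. Entropy Fingerprints in Generative Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Villani et al. [1] detect hallucinations from the token entropies of a single generation. They prove that the error decays exponentially in the generation length $m$, assuming that the entropies in each class are i.i.d. We determine how far any guarantee under this assumption can go. The entropies are computed from the prompt and the sampled tokens, and they also limit how random those tokens are. Fix a positive temperature and a vocabulary of size $d\ge3$. For a finitely supported law $F$ on $(0,\log(d-1))$, we show that the assumption requires exactly $\exp(m\max\{\kappa(F),0\}+o(m))$ distinct prompts to hold at a typical length $m$. Here $\kappa$ is a single-letter expression in Rényi entropies. At temperatures up to one, it is at least the Shannon entropy of $F$ minus the mean of $F$. Take two such laws with a common atom and Chernoff information $C$, and suppose that the larger of their costs, $\kappa_*$, is positive. Then the least error of any entropy-based detector, over all models with $N$ prompts that satisfy the assumption at a typical length, is $N^{-C/\kappa_*+o(1)}$. The lower bound is a Kraft inequality. The matching models recycle their own sampling randomness to produce exactly i.i.d. entropies.

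## 1 Introduction

Token entropies are a cheap signal of hallucination in Large Language Models (LLMs), since one forward pass provides all of them. Villani et al. [1] treat their distribution as a *fingerprint*. Given the length, the entropies of a faithful generation are modelled as i.i.d. draws from a law $F_0$, and those of a hallucinated generation as i.i.d. draws from $F_1$. Under this assumption, their Calibrated Entropy Score (CES) has exponentially small errors when the mean and the maximum both shift upward. They regard the assumption as an approximation, and they leave stochastic decoding and long-form generation open.

One might hope to improve these guarantees without limit by generating more tokens or using a better statistic. The obstacle is that entropies are not arbitrary measurements. At temperature one, a token of entropy $h$ brings $h$ nats of fresh randomness into the context, while an independent draw from $F$ uses $H(F)$ nats. *If the entropy of the fingerprint exceeds its mean, the difference has to come from the prompt.*

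In this work, we compute this cost exactly. Comparing entropy with mean gives the right answer when the assumption only has to hold approximately. The exact assumption can cost more, because the model must also pay for rare runs of confident tokens.

**Contributions.** Throughout, the vocabulary size $d\ge3$ and a positive temperature are fixed.

- **A Kraft inequality for fingerprints.** For every model, stopping rule and oracle, we bound the lengths at which the assumption can hold in terms of the Rényi entropy of the prompt (Theorem 1). A version for approximate agreement allows rounding and stationary ergodic dependence (Theorem 2).
- **Matching constructions.** For finitely supported laws on $(0,\log(d-1))$, we find the exact exponential number of prompts needed for three forms of the assumption (Theorem 3). The three rates can differ.
- **The optimal error under the assumption.** For two such laws with a common atom and $\kappa_*>0$, the best error at a typical length is $N^{-C/\kappa_*+o(1)}$. If $\kappa_*<0$, a bounded number of prompts permits arbitrarily small error (Theorem 4).

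## 2 Background

**Notation.** Logarithms are natural, and $x_+=\max\{x,0\}$. For a probability vector $p$ and $\rho\in(0,\infty)$, the Rényi entropy is $H_\rho(p)=\frac1{1-\rho}\log\sum_v p_v^\rho$, with $H_1=H$ the Shannon entropy and $H_\infty(p)=-\log\max_vp_v$. For a finitely supported law $F$, we write $F(a)$ for the mass at $a$, $\mu(F)$ for the mean, and $F^m$ for the product law.

**Autoregressive language models.** Fix a vocabulary of size $d\ge3$ and a temperature $\tau\in(0,\infty)$.

**Definition 1 (System).** A *system* consists of the following.

1. A random prompt $Z$ with finitely many values. Their number is the *number of prompts*.
2. A model that maps the prompt and the earlier tokens to a distribution $p^{(t)}$. Token $t$ is sampled from $q^{(t)}\propto(p^{(t)})^{1/\tau}$.
3. A stopping rule, based on the prompt and the tokens so far, that gives a bounded length $T\ge1$.
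4. An oracle label $Y\in\{0,1\}$ determined by the prompt and the output, where $Y=0$ means faithful.

The *entropy sequence* is $\boldsymbol h=(h^{(1)},\dots,h^{(T)})$, where $h^{(t)}=H(p^{(t)})$. A *detector* is any test of $Y$ based on $\boldsymbol h$. Its *error* is the sum of its false positive and false negative rates.

**Definition 2 (Fingerprint).** Class $y$ *has fingerprint $F$ at length $m$* if $\mathbb P(Y=y,T=m)>0$ and $\boldsymbol h\sim F^m$ given this event.

Assumption 1 of [1] says that class $0$ has fingerprint $F_0$ at every length that occurs. The power theorem of [1] also uses a fingerprint $F_1$ for class $1$. A system has finitely many outcomes, so every fingerprint is finitely supported.

## 3 Methodology

We first bound the randomness that a token of given entropy can supply. We then show that a model can use all of it.

**The cost of a fingerprint.** Let $\mathcal Q_a$ be the compact set of vectors $q\propto p^{1/\tau}$ with $H(p)=a$, and let
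$$R_\rho(a)=\max_{q\in\mathcal Q_a}H_\rho(q).$$
Define
$$\kappa_\rho(F)=\frac1{1-\rho}\log\sum_aF(a)^\rho e^{-(1-\rho)R_\rho(a)},\qquad \kappa_1(F)=H(F)-\sum_aF(a)R_1(a).$$
The function $\rho\mapsto\kappa_\rho(F)$ is continuous on $(0,\infty)$. Set
$$\kappa(F)=\sup_{0<\rho\le1}\kappa_\rho(F),\qquad \bar\kappa(F)=\sup_{0<\rho<\infty}\kappa_\rho(F).$$
If $\tau\le1$, then $q$ majorizes $p$, so $R_1(a)\le a$, with equality at $\tau=1$. In this case
$$\bar\kappa(F)\ \ge\ \kappa(F)\ \ge\ \kappa_1(F)\ \ge\ H(F)-\mu(F).\tag{1}$$

**Lower bounds.** Our first result is non-asymptotic and allows any distribution of lengths.

**Theorem 1 (Kraft inequality for fingerprints).** *Suppose that class $y$ has fingerprint $F$ at every length in a set $\mathcal M$. Then, for all $\rho\in(0,1)$,*
$$\sum_{m\in\mathcal M}\mathbb P(Y=y,T=m)^\rho\,e^{(1-\rho)m\kappa_\rho(F)}\le e^{(1-\rho)H_\rho(Z)}.\tag{2}$$
*If $T=m$ almost surely and $\boldsymbol h\sim F^m$ unconditionally, then $m\kappa_\rho(F)\le H_\rho(Z)$ for all $\rho\in(0,\infty)$.*

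Note that $H_\rho(Z)\le\log N$ when there are $N$ prompts. The proof, in Appendix A, also covers greedy decoding if one sets $R_\rho\equiv0$.

**Corollary 1 (Error floor).** *Suppose that $T$ is independent of $Y$, and that the two classes have fingerprints $F_0,F_1$ at every length that occurs. If $\kappa_\rho(F_0)>0$ for some $\rho\in(0,1)$, then*
$$\mathbb ET\le m^*:=\frac{H_\rho(Z)+\frac\rho{1-\rho}\log\frac1{\mathbb P(Y=0)}}{\kappa_\rho(F_0)}.$$
*Every detector has error at least $\frac12\mathrm{BC}^{2m^*}$, where $\mathrm{BC}=\sum_a\sqrt{F_0(a)F_1(a)}$.*

*Proof.* Insert $\mathbb P(Y=0,T=m)^\rho\ge\mathbb P(Y=0)^\rho\,\mathbb P(T=m)$ into (2) and apply Jensen's inequality. This bounds $\mathbb ET$. The least error at length $m$ is
$$e_m=\sum_w\min\{F_0^m(w),F_1^m(w)\},$$
and $e_m\ge\frac12\mathrm{BC}^{2m}$ by Cauchy–Schwarz. Average over $T$ and apply Jensen's inequality again. ∎

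**Robustness.** An obstruction remains when entropies are rounded, the reference process is dependent, and agreement is only approximate.

**Theorem 2 (Strong converse).** *Let $\phi$ map $[0,\log d]$ to a finite set, and let $\psi$ satisfy $R_1(h)\le\psi(\phi(h))$ for all $h$. Let $Q$ be a stationary ergodic process on that set, with entropy rate $\bar H$ and $m$-step marginals $Q_m$. Along a sequence $m\to\infty$, take systems with $N(m)$ prompts and events $E_m\subseteq\{T=m\}$ with $\inf_m\mathbb P(E_m)>0$. If*
$$\limsup\tfrac1m\log N(m)<\bar H-\mathbb E_Q\psi,$$
*then the total variation distance between $Q_m$ and the law of $(\phi(h^{(t)}))_{t\le m}$ given $E_m$ tends to $1$.*

For $\tau\le1$, one may let $\phi$ round upward to a grid and let $\psi$ be the identity. The threshold is then the entropy rate of the reference process minus its mean.

**The exact number of prompts.** Fix $\delta\in(0,1)$. We consider the least number of prompts in a system of each of three kinds.

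- $N_m^{\rm apx}$: we have $\mathbb P(Y=0,T=m)\ge1-\delta$, and given this event the law of $\boldsymbol h$ is within $\delta$ of $F^m$ in total variation.
- $N_m$: we have $\mathbb P(Y=0,T=m)\ge1-\delta$, and given this event $\boldsymbol h\sim F^m$. This is the assumption of [1] at a typical length.
- $N_m^{\rm all}$: we have $\mathbb P(Y=0,T=m)=1$ and $\boldsymbol h\sim F^m$.

**Theorem 3 (Prompt cost).** *Let $F$ have finite support in $(0,\log(d-1))$. Then, as $m\to\infty$,*
$$\frac{\log N_m^{\rm apx}}m\to\kappa_1(F)_+,\qquad\frac{\log N_m}m\to\kappa(F)_+,\qquad\frac{\log N_m^{\rm all}}m\to\bar\kappa(F)_+.$$
*Moreover, $N_m$ is bounded if $\kappa(F)<0$, and $N_m^{\rm all}$ is bounded if $\bar\kappa(F)<0$.*

The main difficulty is exactness. Every sequence of entropies must get its prescribed probability, including long runs during which the tokens supply little randomness. Our models keep a reservoir of randomness whose surprisal follows a wide discrete Gaussian law. Each position in this law probes one Rényi order, which is why a supremum over orders appears.

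**Optimal detection error.** Let $\mathrm{err}(N)$ be the infimum of the error given $T=m$, taken over:

- all systems with at most $N$ prompts;
- all lengths $m$ at which each class $y$ has fingerprint $F_y$ and $\mathbb P(Y=y,T=m)\ge\frac14$;
- all detectors.

**Theorem 4 (Best possible guarantee).** *Let $F_0\ne F_1$ have finite supports in $(0,\log(d-1))$ and a common atom. Put*
$$\kappa_*=\max\{\kappa(F_0),\kappa(F_1)\},\qquad C=-\inf_{0<\lambda<1}\log\sum_aF_0(a)^\lambda F_1(a)^{1-\lambda}.$$

*(a) If $\kappa_*>0$, then $\mathrm{err}(N)=N^{-C/\kappa_*+o(1)}$ as $N\to\infty$.*

*(b) If $\kappa_*<0$, then $\mathrm{err}(N)=0$ for all large $N$.*

There are $d^{K+O(1)}$ prompts of length at most $K$. In case (a), the best guarantee under the assumption is therefore exponential in the length of the *prompt*, however long the generation may be. Theorems 3 and 4 are proved in Appendix B.

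## 4 Examples

We ask (Q1) how large the floor can be for a modest shift, and (Q2) whether the three rates differ. Take $\tau=1$ and $d\ge22$.

### 4.1 A Modest Shift

**Setup.** Let $F_0$ be uniform on $\{0.1,0.2,\dots,1.0\}$ and $F_1$ uniform on $\{0.2,\dots,1.1\}$. Both the mean and the maximum increase, as the consistency theorem of [1] requires. The Kolmogorov–Smirnov distance is $0.1$, the median value reported there.

**Results.** By (1), $\kappa_*\ge\log10-0.55>1.75$, while $C=\log(10/9)$. Hence $\mathrm{err}(N)\ge N^{-0.061}$ for large $N$.

### 4.2 Separation of the Three Rates

**Approximate versus exact.** Put mass $1/2$ at $3$, and mass $1/8$ at each of $\epsilon,2\epsilon,3\epsilon,4\epsilon$. Then $\kappa_1<\log4-1.5<0$. Since $R_{1/2}(a)\to0$ as $a\to0$, we also have
$$\kappa_{1/2}\ge2\log(4/\sqrt8)-o(1)=\log2-o(1)\qquad(\epsilon\to0).$$
So $\kappa_1<0<\kappa$ for small $\epsilon$.

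**One class versus all generations.** Put mass $0.6$ at $0.53$ and mass $0.4$ at $0.93$. For $\rho\le1$, both atoms satisfy $R_\rho(a)\ge a>0.01-\log F(a)$, so $\kappa<0$.

A vector with maximum at most $0.6$ has entropy at least $H(0.6,0.4)>0.53$. One with maximum at most $0.4$ has entropy at least $H(0.4,0.4,0.2)>0.93$. By compactness and $H_\rho\le\frac\rho{\rho-1}H_\infty$, both atoms satisfy $R_\rho(a)<-\log F(a)$ for large $\rho$. So $\kappa<0<\bar\kappa$.

## 5 Related Work

**Hallucination detection in LLMs.** The closest work is [1], which introduces the fingerprint model and proves upper bounds within it. Failure modes of entropy signals are documented in [2, 3], and delay bounds for detecting the onset of a hallucination are studied in [4]. We know of no earlier result that determines which i.i.d. entropy laws an autoregressive model can realize, or the resulting limit on detection.

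**Random number generation.** Approximate simulation of one source from another is governed by Shannon entropy [5]. Our approximate construction adapts the standard interval method [5, 6]. Yu and Tan [7] show that Rényi entropies of all orders govern simulation under stronger criteria. In those problems, the source is fixed in advance. Here the simulated sequence sets the entropy of the source at each step, and the simulation must be causal and, in two of our three settings, exact.

**Coding and catalysis.** Power sums of path probabilities are classical obstructions to codings between Markov chains [8], and Theorem 1 uses the same principle. Rényi entropies also characterize catalytic majorization [9, 10]. We take from Mu, Pomatto, Strack and Tamuz [11] the idea of using a truncated Gaussian to turn inequalities between cumulant generating functions into stochastic dominance. Lemma 3 extends it to increments that depend on the value of the catalyst. Lemma 2 is a variant of the two-outcome splitting in Li's generalized alias method [12].

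## 6 Conclusion

An i.i.d. entropy fingerprint has a cost, which the sampled tokens and the prompt must pay between them. For finitely supported laws on $(0,\log(d-1))$ at positive temperature, the prompt's share is exactly $\kappa(F)_+$ nats per token. When this share is positive, it fixes the exponent of the best error available under the assumption of [1], for CES or any other entropy-based detector.

**Limitations.** The error floor concerns systems that satisfy the i.i.d. assumption and detectors that see only entropies. It does not imply that dependent entropy sequences are hard to classify, and it does not conflict with the short-answer experiments of [1]. Our constructions are existence results with large constants. They read the whole context and may give some tokens probability zero. When $\kappa(F)=0$, we prove $N_m=e^{o(m)}$ but do not decide whether $N_m$ is bounded.

## A Theory for the Lower Bounds

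Both lower bounds follow from one inequality on the tree of generations.

*Proof of Theorem 1.* Fix a prompt $z$ and $\rho<1$. At a node with sampling vector $q$ and entropy $h$, give the edge for token $v$ the weight $q_v^\rho e^{-(1-\rho)R_\rho(h)}$. The outgoing weights sum to $e^{(1-\rho)(H_\rho(q)-R_\rho(h))}\le1$. By induction from the leaves, the products of weights along complete outputs $x$ sum to at most $1$. Multiplying by $\mathbb P(z)^\rho$ and summing over $z$ gives
$$\sum_{z,x}\mathbb P(z,x)^\rho\prod_{t\le|x|}e^{-(1-\rho)R_\rho(h^{(t)})}\le e^{(1-\rho)H_\rho(Z)}.\tag{3}$$

Group the pairs $(z,x)$ of class $y$ by their entropy sequence $w$. Since $u\mapsto u^\rho$ is subadditive, the left side is at least
$$\sum_{m\in\mathcal M}\mathbb P(Y=y,T=m)^\rho\sum_wF^m(w)^\rho\prod_{t\le m}e^{-(1-\rho)R_\rho(w_t)}.$$
The inner sum equals $e^{(1-\rho)m\kappa_\rho(F)}$, which proves (2). Grouping all pairs instead proves the last claim for $\rho<1$.

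For $\rho>1$, the outgoing weights sum to at least $1$, so (3) is reversed. The map $u\mapsto u^\rho$ is now superadditive. Grouping all pairs gives $e^{(1-\rho)m\kappa_\rho(F)}\ge e^{(1-\rho)H_\rho(Z)}$, which is the claim. The case $\rho=1$ follows by continuity. ∎

*Proof of Theorem 2.* Choose $\epsilon>0$ with $\log N(m)\le m(\bar H-\mathbb E_Q\psi-4\epsilon)$ for large $m$. Choose $\rho<1$ with $H_\rho\le H+\epsilon$ on the simplex, so that $R_\rho(h)\le\psi(\phi(h))+\epsilon$. Let $G$ be the set of words $w$ with
$$Q_m(w)\le e^{-m(\bar H-\epsilon)},\qquad\sum_t\psi(w_t)\le m(\mathbb E_Q\psi+\epsilon).$$
By the Shannon–McMillan and ergodic theorems, $Q_m(G)\to1$.

Let $P_m$ be the conditional law in the statement. Grouping the terms of (3) by word gives
$$\mathbb P(E_m)^\rho\sum_{w\in G}P_m(w)^\rho\le N(m)^{1-\rho}e^{(1-\rho)m(\mathbb E_Q\psi+2\epsilon)}.$$
Since $\min\{P_m,Q_m\}\le P_m^\rho Q_m^{1-\rho}$, we obtain
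$$\sum_w\min\{P_m(w),Q_m(w)\}\le Q_m(G^c)+\mathbb P(E_m)^{-\rho}e^{-(1-\rho)\epsilon m}\to0.\qquad∎$$

## B Theory for the Construction

In this section, $F$ has finite support $A\subset(0,\log(d-1))$. Section B.1 gives three tools, Section B.2 builds the model, and Section B.3 deduces Theorems 3 and 4.

For a bounded random variable $\xi$, let $K_\theta(\xi)=\theta^{-1}\log\mathbb Ee^{\theta\xi}$, with $K_0(\xi)=\mathbb E\xi$. This is continuous and nondecreasing in $\theta$, monotone in $\xi$, and additive over independent sums. For a mixture, it is at least the minimum over the components.

The *surprisal* of a probability vector $q$ is $\iota_q=-\log q_X$, where $X\sim q$. Thus $K_\theta(\iota_q)=H_{1-\theta}(q)$ for $\theta<1$. We write $\le_{\rm st}$ for stochastic order.

### B.1 Coins, Couplings and Catalysts

First, a fixed number of tokens with prescribed entropies can produce a coin of any bias.

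**Lemma 1 (Exact coins).** *There is an integer $k$ with the following property. For all $a_1,\dots,a_k\in A$ and $\beta\in[0,1]$, there are $q_t\in\mathcal Q_{a_t}$ and an event of probability exactly $\beta$ under $q_1\otimes\dots\otimes q_k$.*

*Proof.* The entropy of the vector proportional to $q^\tau$ is continuous in $q$. As $x\to0$, it tends to $0$ at $q=(x,1-x,0,\dots,0)$, and to $\log(d-1)$ at $q=(x,\frac{1-x}{d-1},\dots,\frac{1-x}{d-1})$. By the intermediate value theorem, there is $c>0$ such that for every $a\in A$ and $x\in[0,c]$, some vector in $\mathcal Q_a$ has first coordinate $x$.

Fix one vector in each $\mathcal Q_a$, $a\in A$. Their largest coordinate $\eta$ is below $1$, because $a>0$. Take $k$ with $2\eta^{k-1}\le c$, and use these vectors for the first $k-1$ tokens.

By taking complements, assume $\beta\le1/2$. Adding strings one at a time, we find a set $G$ of strings of length $k-1$ with probability $g\in(\beta-\eta^{k-1},\beta]$. Give $q_k$ the first coordinate $x=(\beta-g)/(1-g)\le c$. The event that the prefix lies in $G$ or the last token is the first symbol has probability $g+(1-g)x=\beta$. ∎

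Second, one such coin turns a comparison of surprisals into an exact conversion.

**Lemma 2 (Two-outcome coupling).** *Let $\alpha,\pi$ be finite probability vectors and let $\delta\in[0,\frac12]$. Suppose that*
$$\mathbb P(\iota_\alpha>v)\ge(1-\delta)\,\mathbb P(\iota_\pi+\log2>v)\qquad\text{for all }v\in\mathbb R.$$
*Then there is a Markov kernel, with at most two possible outputs for each input, that maps $\alpha$ to the law giving mass $(1-\delta)\pi_j$ to each $j$ and mass $\delta$ to a failure symbol.*

*Proof.* Discard zero coordinates. Partition $[0,1]$ into *intervals* of lengths $\alpha_i$, in increasing order. Partition it again into *cells* of lengths $(1-\delta)\pi_j$, in increasing order, followed by a failure cell. On input $i$, choose a uniform point of interval $i$ and output its cell. This gives the required law.

By taking limits, the hypothesis also holds with non-strict inequalities inside both probabilities. The right endpoint of cell $j$ is therefore at most
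$$(1-\delta)\,\mathbb P(\iota_\pi\ge-\log\pi_j)\le\mathbb P(\iota_\alpha\ge\log(2/\pi_j)).$$
The right side is the total length of the intervals of length at most $\pi_j/2$. So no interval that overlaps cell $j$ is longer than that cell. An interval overlapping three cells would be longer than the middle one, which is not the failure cell. This is impossible. ∎

Third, we obtain comparisons of surprisals from inequalities for $K_\theta$. Let $\Theta=[\theta_-,\theta_+]$ with $\theta_-<0<\theta_+$. For a positive integer $s$, let $V_s$ have law
$$\mathbb P(V_s=v)\propto e^{-v^2/(2s)},\qquad v\in\mathbb Z\cap s\Theta.$$
Let $(\xi_\theta)_{\theta\in\Theta}$ be uniformly bounded random variables whose laws are weakly continuous in $\theta$. Write $V_s\oplus\xi$ for the sum of $V_s$ and an increment that, given $V_s=v$, has the law of $\xi_{v/s}$.

**Lemma 3 (Adaptive catalyst).** *The following hold for all large $s$.*

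*(a) If $K_\theta(\xi_\theta)>2$ on $\Theta$, then $\mathbb P(V_s\oplus\xi>v)\ge(1-\delta_s)\mathbb P(V_s>v)$ for all $v$, where $\delta_s=e^{-\theta_-^2s/4}$.*

*(b) If in addition $\xi_\theta\ge1$ almost surely for all $\theta$ near $\theta_-$, then (a) holds with $\delta_s=0$.*

*(c) If $K_\theta(\xi_\theta)<-2$ on $\Theta$, and $\xi_\theta\le-1$ almost surely for all $\theta$ near $\theta_+$, then $V_s\oplus\xi\le_{\rm st}V_s$.*

*Proof.* (a) Put $\zeta_\theta=\lfloor\xi_\theta-U\rfloor$, where $U$ is independent and uniform on $(0,1)$. Then $\xi_\theta-2\le\zeta_\theta\le\xi_\theta$, so $K_\theta(\zeta_\theta)>0$. It suffices to prove the claim for $\zeta$ and integer $v$.

Let $B\ge1$ be an integer bound on $|\zeta_\theta|$. For integer $y$, the function
$$G_y(\theta)=\mathbb P(\zeta_\theta>y)-\mathbf 1\{y<0\}$$
is continuous, because $\xi_\theta-U$ has no atoms. Extend it as a constant beyond $\theta_+$. Let $f$ be the mass function of $V_s$, and let $v_-,v_+$ be the endpoints of its support.

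For $v>v_+$ there is nothing to prove. For $v_-+B\le v\le v_+$, conditioning on $V_s=v-y$ gives
$$\mathbb P(V_s\oplus\zeta>v)-\mathbb P(V_s>v)=\sum_{y=-B}^{B-1}f(v-y)\,G_y\!\left(\tfrac{v-y}s\right).$$
All arguments $v-y$ are at least $v_-$. Those above $v_+$ have $y<0$, and hence $G_y\le0$. So replacing $f$ by its untruncated Gaussian formula can only decrease the sum. With $\theta=v/s$, the sum divided by $f(v)$ is therefore at least
$$\sum_{y=-B}^{B-1}e^{\theta y-y^2/(2s)}\,G_y(\theta-y/s).$$
As $s\to\infty$, this converges uniformly on $\Theta$ to the continuous function
$$\sum_{y=-B}^{B-1}e^{\theta y}G_y(\theta)=\frac{\mathbb Ee^{\theta\zeta_\theta}-1}{e^\theta-1},$$
read as $\mathbb E\zeta_0$ at $\theta=0$. The limit is positive because $K_\theta(\zeta_\theta)>0$. By compactness, the difference is nonnegative throughout this range of $v$ once $s$ is large.

For $v<v_-+B$, the event $V_s\ge v_-+2B$ implies $V_s\oplus\zeta>v$. Its complement has probability at most $2B\exp(-(|\theta_-|s-2B)^2/(2s))$, which is at most $\delta_s$ for large $s$.

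(b) Only the range $v<v_-+B$ needs attention. For large $s$, the increment $\zeta$ is nonnegative whenever $V_s<v_-+2B$. So in this range $V_s>v$ always implies $V_s\oplus\zeta>v$.

(c) Apply (b) to $-V_s$ and the family $(-\xi_{-\theta})_{\theta\in-\Theta}$. ∎

### B.2 Models with Exactly I.I.D. Entropies

**Theorem 5 (Construction).** *Let $r\ge0$ and $\delta\in(0,1)$.*

*(I) If $r>\kappa(F)$, there is a constant $c_0$ with the following property. For every $m$, there are a prompt with at most $c_0e^{rm}$ values, a model, and an event $E$ determined by the prompt and the first $m-1$ tokens, such that $\mathbb P(E)\ge1-\delta$ and $(h^{(1)},\dots,h^{(m)})\sim F^m$ given $E$.*

*(II) If $r>\bar\kappa(F)$, the same holds with $\mathbb P(E)=1$.*

*Proof.* We treat both cases together. Define $\gamma>0$ by $4\gamma=r-\kappa(F)$ in case I, and by $4\gamma=r-\bar\kappa(F)$ in case II.

**Step 1: token distributions.** For $a\in A$, let $\Gamma_a(\theta)=R_{1-\theta}(a)$ if $\theta<1$, and $\Gamma_a(\theta)=\log d$ otherwise. Mixing a point mass with the uniform vector shows that $\mathcal Q_a$ contains a vector of full support. Its Rényi entropy tends to $\log d$ as the order tends to $0$. Hence $\Gamma_a$ is continuous on $\mathbb R$, and for each $\theta$ some $q\in\mathcal Q_a$ has $K_\theta(\iota_q)\ge\Gamma_a(\theta)$.

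With $\mathsf a\sim F$, the function
$$\chi(\theta)=K_\theta\big(-\log F(\mathsf a)-\Gamma_{\mathsf a}(\theta)\big)$$
is continuous, and it equals $\kappa_{1-\theta}(F)$ for $\theta<1$. We can therefore choose $\theta_-<0$ and $\theta_+\in(1,2]$ such that
$$\chi\le r-3\gamma\quad\text{on }\Theta=[\theta_-,\theta_+].\tag{4}$$
In case I, we take $\theta_-\ge-1$. In case II, we take $\theta_-$ so negative that $\log d/(1-\theta_-)<\gamma$.

Choose a positive integer $L$ such that each $\Gamma_a$ varies by at most $\gamma$ on every subinterval of $[\theta_--2,\theta_+]$ of length $2/L$. The functions $\lambda_\ell(\theta)=(1-|L\theta-\ell|)_+$, $\ell\in\mathbb Z$, sum to $1$. Pick $q_a^\ell\in\mathcal Q_a$ with $K_{(\ell-1)/L}(\iota_{q_a^\ell})\ge\Gamma_a((\ell-1)/L)$. Since $K_\theta$ is nondecreasing in $\theta$,
$$K_\theta(\iota_{q_a^\ell})\ge\Gamma_a(\theta)-\gamma\qquad\text{whenever }\theta\in\Theta\text{ and }\lambda_\ell(\theta)>0.\tag{5}$$
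For $\rho>1$, we have $H_\infty\ge\frac{\rho-1}\rho H_\rho\ge H_\rho-\frac{\log d}\rho$. So in case II, almost surely,
$$\iota_{q_a^\ell}\ge\Gamma_a(\theta)-2\gamma\qquad\text{whenever }\theta\text{ is near }\theta_-\text{ and }\lambda_\ell(\theta)>0.\tag{6}$$

**Step 2: supply and demand in a block.** Blocks have length $\nu=n+2k$, with $k$ from Lemma 1. We choose $n$ and $\beta\in(0,1)$ below. For $w\in A^\nu$, put
$$g_w(\theta)=\sum_{t\le n}\big(\Gamma_{w_t}(\theta)-2\gamma\big)+nr+\tfrac12(\theta-1)_+\log\tfrac1\beta-4.$$
Draw $\ell$ with probabilities $\lambda_\ell(\theta)$. Given $\ell$, independently draw:

- $n$ tokens, from $q^\ell_{w_1},\dots,q^\ell_{w_n}$;
- a Bernoulli$(\beta)$ bit;
- a seed, uniform on $\lfloor e^{nr}\rfloor$ values.

Let $S_{w,\theta}$ be their total surprisal given $\ell$, and set $\xi^w_\theta=S_{w,\theta}-g_w(\theta)$.

The seed contributes at least $nr-1$ to $K_\theta(S_{w,\theta})$. The bit contributes at least $\frac12(\theta-1)_+\log\frac1\beta$, because its surprisal $\iota$ is nonnegative, $\mathbb Ee^{\theta\iota}\ge\beta^{1-\theta}$, and $\theta\le2$. With (5), this gives $K_\theta(\xi^w_\theta)\ge3$. In case II, (6) also gives $\xi^w_\theta\ge3$ near $\theta_-$.

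Each family $\xi^w$ is uniformly bounded and weakly continuous. By Lemma 3(a,b), for all large $s$,
$$\mathbb P(V_s\oplus\xi^w>v)\ge(1-\delta_s)\,\mathbb P(V_s>v)\qquad\text{for all }w\text{ and }v,\tag{7}$$
where $\delta_s=e^{-\theta_-^2s/4}$ in case I and $\delta_s=0$ in case II.

Next let $W\sim F^\nu$ and $\xi^*_\theta=-\log F^\nu(W)-g_W(\theta)+9$. By (4) and additivity, for every $\beta$,
$$K_\theta(\xi^*_\theta)\le-n\gamma+2k\max_a\log\tfrac1{F(a)}+13.$$
Fix $n$ so that the right side is below $-2$. Then fix $\beta$ so small that $\xi^*_\theta\le-1$ for $\theta\ge(1+\theta_+)/2$. This is possible because $\theta_+>1$. By Lemma 3(c), for all large $s$,
$$V_s\oplus\xi^*\le_{\rm st}V_s.\tag{8}$$

Fix $s_1$ such that (7) and (8) hold for all $s\ge s_1$, and such that $\sum_{s\ge s_1}\delta_s\le\min\{\delta,\frac12\}$. Block $j$ will use $s_j=s_1+j-1$ in case I and $s_j=s_1$ in case II.

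**Step 3: the reservoir.** For each $s$ in use and each $w$, we define a probability vector $\sigma_{s,w}$. For every pair $(v,\ell)$ with $\omega=\mathbb P(V_s=v)\lambda_\ell(v/s)>0$, split the mass $\omega$ into $\lceil\omega e^u\rceil$ equal atoms labelled $(v,\ell)$, where
$$u=v-g_w(v/s)+5s+D.$$

We choose the constant $D$ so that $\omega e^u\ge1$ always holds. In case II there are finitely many conditions, so any large $D$ works. In case I, we have $-s\le v\le2s$, and $\lambda_\ell(v/s)$ is a multiple of $1/s$. Thus
$$\omega\ge\frac{e^{-2s}}{s(3s+1)}\ge e^{-4s},$$
and $D=\max_{w,\theta}g_w(\theta)$ works. In both cases, every atom has surprisal in $[u,u+\log2]$.

A *state* is a pair $(w,i)$, with law $\pi_s(w,i)=F^\nu(w)\sigma_{s,w}(i)$. Under $\pi_s$, the label $v$ of $i$ has the law of $V_s$ and is independent of $w$. So (8) gives
$$\iota_{\pi_s}\le_{\rm st}V_s+5s+D-9+\log2.\tag{9}$$

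We also have $V_{s+1}\le_{\rm st}V_s+2$. Indeed, since $\theta_+\le2$, each endpoint of the support of $V_{s+1}$ is at most the corresponding endpoint for $V_s+2$. On the common support, the logarithm of the ratio of their mass functions is a constant plus
$$-\frac{v^2}{2(s+1)}+\frac{(v-2)^2}{2s}.$$
Its derivative is $\frac{v-2(s+1)}{s(s+1)}\le0$. This gives likelihood ratio order, and hence stochastic order.

Write $s=s_j$ and $s'=s_{j+1}$. Since $2+5-9+2\log2<0$, applying (9) at $s'$ yields
$$\iota_{\pi_{s'}}+\log2\le_{\rm st}V_s+5s+D.\tag{10}$$

Let $\alpha_{s,w}$ be the joint law of $i\sim\sigma_{s,w}$ and the tokens, bit and seed of Step 2, with $\ell$ read from the label of $i$. Its surprisal is at least $(V_s\oplus\xi^w)+5s+D$. By (7) and (10), Lemma 2 applies. We obtain a two-outcome kernel that maps $\alpha_{s,w}$ to $(1-\delta_s)\pi_{s'}$ together with failure mass $\delta_s$. This output law does not depend on $w$.

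**Step 4: the model.** Let $J=\lceil m/\nu\rceil$. The prompt consists of an initial state drawn from $\pi_{s_1}$ and $J-1$ independent seeds. It has at most $|\operatorname{supp}\pi_{s_1}|\,e^{rm}$ values.

We specify the sampling vectors $q$, and the model outputs $p\propto q^\tau$. Block $j$ starts in a state $(w,i)$ that is known from the context, and proceeds as follows.

1. It samples $n$ tokens from $q^\ell_{w_1},\dots,q^\ell_{w_n}$, where $\ell$ is read from the label of $i$.
2. It samples $k$ tokens with entropies $w_{n+1},\dots,w_{n+k}$ that produce the Bernoulli$(\beta)$ bit, using Lemma 1.
3. The atom $i$, the first $n$ tokens, the bit and seed $j$ now form an input to the kernel. The last $k$ tokens, with entropies $w_{n+k+1},\dots,w_\nu$, choose between its at most two outputs with the required probabilities, again using Lemma 1. The output is either the next state or failure.

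In block $J$, the last coin is arbitrary. After a failure, the model continues arbitrarily.

A block that starts in state $(w,i)$ has entropy sequence exactly $w$. We claim that, for each $j<J$, the probability of having no failure in the first $j$ blocks, entropy words $w^1,\dots,w^j$, and next state $(w,i)$ is
$$\prod_{l\le j}(1-\delta_{s_l})F^\nu(w^l)\cdot\pi_{s_{j+1}}(w,i).$$
This holds for $j=0$. Suppose it holds for $j-1$. Then, given no earlier failure and the words $w^1,\dots,w^j$, the current atom has law $\sigma_{s_j,w^j}$. Seed $j$ has not yet been used, so the input to the kernel has law $\alpha_{s_j,w^j}$. Step 3 now gives the claim for $j$.

Let $E$ be the event of no failure in the first $J-1$ blocks. It is determined by the prompt and the first $(J-1)\nu<m$ tokens. Given $E$, the $J$ words are i.i.d. with law $F^\nu$. Finally, $\mathbb P(E)\ge1-\delta$ in case I and $\mathbb P(E)=1$ in case II. ∎

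### B.3 Proofs of the Main Results

*Proof of Theorem 3.* **Lower bounds.** For every $\rho<1$, (2) gives
$$m\kappa_\rho(F)\le\log N_m+\frac\rho{1-\rho}\log\frac1{1-\delta}.$$
Let $m\to\infty$ and take the supremum over $\rho$, using continuity at $\rho=1$. The last claim of Theorem 1 handles $N_m^{\rm all}$.

For $N_m^{\rm apx}$, use Theorem 2 with $Q$ i.i.d. with law $F$. Let $\phi$ fix the points of $A$ and send all others to one extra symbol. Let $\psi=R_1$ on $A$ and $\psi=\log d$ on that symbol. Then $\bar H-\mathbb E_Q\psi=\kappa_1(F)$, and no subsequence can have a smaller rate.

**Exact upper bounds.** Apply Theorem 5 with $T=m$, and let $Y=0$ exactly on $E$. Then let $r$ decrease to the claimed rate. If the relevant cost is negative, take $r=0$ to get a bounded number of prompts.

**Approximate upper bound.** Let $r\ge0$ satisfy $3\epsilon:=r-\kappa_1(F)>0$, and use blocks of length $n=\lceil\sqrt m\rceil$. The prompt holds a first word drawn from $F^n$ and, for each block but the last, a seed uniform on $\lfloor e^{nr}\rfloor$ values. This needs at most $|A|^ne^{rm}$ prompts.

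Given the current word $w$, sample token $t$ from a fixed maximizer of $H$ on $\mathcal Q_{w_t}$. Partition $[0,1)$ into half-open intervals according to the law of the tokens and the seed given $w$. Partition it also into half-open cells according to $F^n$. The next word is the cell that contains the left endpoint of the realized interval.

Compare this with an ideal process that uses a uniform point of the realized interval instead. Its words are i.i.d. with law $F^n$. The two choices differ only if the realized interval contains the left endpoint of the ideal cell.

In the ideal process, the token surprisals in a block are bounded and i.i.d. with mean $H(F)-\kappa_1(F)$. By Hoeffding's inequality, outside an event of probability $e^{-\Omega(n)}$, the interval has length at most $e^{-n(H(F)+2\epsilon)}$ and the ideal cell has length at least $e^{-n(H(F)+\epsilon)}$. There are at most $e^{n(H(F)+\epsilon)}$ such cells. The short intervals that contain their left endpoints therefore have total length at most $e^{-n\epsilon}$.

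So the two processes can be coupled to agree with probability at least $1-me^{-\Omega(n)}$, which tends to $1$. Take $T=m$ and $Y=0$, and let $r$ decrease to $\kappa_1(F)_+$. ∎

*Proof of Theorem 4.* The least error at length $m$ is $e_m=\sum_w\min\{F_0^m(w),F_1^m(w)\}$. It is nonincreasing in $m$, and $e_m=e^{-(C+o(1))m}$ by Chernoff's theorem [13]. Our hypotheses give $0<C<\infty$.

Suppose that $\kappa_*>0$. By (2), every length allowed in the definition of $\mathrm{err}(N)$ satisfies
$$m\kappa_\rho(F_y)\le\log N+\frac\rho{1-\rho}\log4\qquad(y\in\{0,1\},\ \rho<1).$$
Hence $m\le(1+o(1))\log N/\kappa_*$, and so $\mathrm{err}(N)\ge N^{-C/\kappa_*-o(1)}$.

For the constructions, take $r\ge0$ with $r>\kappa_*$. Apply Theorem 5(I) to $F_0$ and to $F_1$, with $\delta=\frac12$ and a common constant $c_0$. Add a fair bit to the prompt that selects the model and serves as the label. Stop at length $m$ on the event $E$ of the selected model, and at length $m+1$ otherwise. This system has at most $2c_0e^{rm}$ prompts. Each class $y$ has fingerprint $F_y$ at length $m$, and $\mathbb P(Y=y,T=m)\ge\frac14$.

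If $\kappa_*>0$, take $m=\lfloor r^{-1}\log(N/(2c_0))\rfloor$. This gives $\mathrm{err}(N)\le N^{-C/r+o(1)}$, and letting $r$ decrease to $\kappa_*$ proves (a). If $\kappa_*<0$, take $r=0$. Every $m$ is then available once $N\ge2c_0$, and $e_m\to0$ proves (b). ∎
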